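# The Exact Oscillation Threshold of Symmetric Repressor Rings with Time Delay: Five or More Genes, or Long Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rings of an odd number $N$ of identical repressor genes with mRNA and protein dynamics, Hill kinetics and time delays. Takada, Hori and Hara gave an explicit sufficient condition for such a ring to oscillate. We prove that for $N\ge5$ their condition is also necessary, for all delays, rate constants and Hill coefficients $\nu\ge1$. Whenever it fails, the threshold case included, the equilibrium is globally asymptotically stable. The same is proved for $N=3$ and $N=1$ when the mean delay per gene is at least one and five times, respectively, the sum of the mRNA and protein lifetimes. The main tool is a planar isoperimetric inequality that limits the phase lag produced by a delay at any amplitude.

## 1 Introduction

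A ring of repressors is a basic design for a genetic oscillator (Elowitz and Leibler, 2000). Explicit conditions for oscillations were obtained by Hori et al. (2011) without delay and by Takada et al. (2012) with delay. For identical repressors, Theorem 3 of the latter paper guarantees oscillations when

$$\nu>\bar L\quad\text{and}\quad R>\bar R.$$

Here $\nu$ is the Hill coefficient, $R$ measures synthesis relative to degradation, and the thresholds depend on the delay. The condition says that the gain $L$ at the equilibrium exceeds the linear stability limit $\bar L$. Ivanov and Lani-Wayda (2024) later showed that such instability produces a periodic orbit, and not merely a homoclinic one.

These results leave open what happens below the threshold, since a cyclic feedback system can have a periodic orbit together with a stable equilibrium (Arcak and Sontag, 2008). The closest global results for delayed rings are those of Enciso (2007) and Ahsen et al. (2014). They are independent of the delay, and for the present model they reach only $L\le1$. The secant criteria of Arcak and Sontag (2006, 2008) concern systems without delay. Exact delay-dependent thresholds are hard to obtain even for scalar equations. The criterion of Liz et al. (2003) stops short of the linear limit, and Wright's conjecture was settled with computer assistance (van den Berg and Jaquette, 2018).

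Our objective is to close the gap $1<L\le\bar L$. For identical repressors we prove that **the equilibrium is globally asymptotically stable if and only if $L\le\bar L$** in each of the following cases, where $\tilde\tau$ is the mean delay divided by the mean of the two lifetimes:

- $N\ge5$ is odd, with arbitrary delays;
- $N=3$ and $\tilde\tau\ge2$;
- $N=1$ and $\tilde\tau\ge10$.

The two lifetimes may differ, and promoter leakage is allowed. In these cases Theorem 3 of Takada et al. becomes an equivalence. We do not settle short delays for $N=1,3$.

Several ingredients have known ancestors. Logarithmic rates turn power-law systems into Lotka–Volterra systems (Brenig, 1988). Angles between signals underlie the secant condition (Sontag, 2006). Comparison with an osculating nonlinearity is used by Liz et al. (2003). The step that retains the exact threshold under delay is Lemma 4 below.

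Section 2 presents the model. Section 3 derives inequalities that every periodic solution must satisfy, and Section 4 bounds the phase lag due to delay. The main theorems are proved in Section 5 and illustrated in Section 6. Section 7 concludes, and three proofs are given in the appendices.

## 2 Model and Nonlinear Analysis

### 2.1 Symmetric repressor ring with time delay

With indices modulo $N$, the mRNA levels $r_i$ and protein levels $p_i$ obey

$$
\begin{cases}T_r\dot r_i(t)=-r_i(t)+f(p_{i-1}(t-\tau_{p_{i-1}})),\\ T_p\dot p_i(t)=-p_i(t)+r_i(t-\tau_{r_i}),\end{cases}
\qquad f(p)=\alpha_0+\frac{R^2}{1+p^\nu}.\tag{1}
$$

Initial data are continuous and nonnegative.

**Assumption 1.** $N$ is odd, $T_r,T_p,R>0$, $\nu\ge1$, and $\alpha_0$ and all delays are nonnegative.

For $\alpha_0=0$ this is the model of Theorem 3 in Takada et al. (2012), after rescaling $r_i$. Put

$$\tau=\frac1N\sum_i(\tau_{r_i}+\tau_{p_i}),\qquad\tilde\tau=\frac{2\tau}{T_r+T_p}.$$

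By shifting the time origin of each variable we may, and do, take $\tau_{r_i}=0$ and $\tau_{p_i}=\tau$. The unique equilibrium is $r_i=p_i=p^*$, where $f(p^*)=p^*$. Its gain $L=-f'(p^*)$ satisfies $0<L<\nu$, because $p|f'(p)|<\nu f(p)$.

### 2.2 Local stability threshold

Let $T_1\ge T_2$ be the lifetimes $T_r,T_p$ in decreasing order. Unless $N=1$ and $\tau=0$, there is a unique $\bar\omega>0$ with

$$\varphi_1+\varphi_2+\bar\omega\tau=\frac\pi N,\qquad \varphi_j=\arctan t_j,\quad t_j=T_j\bar\omega .$$

Define

$$\bar\varphi=\varphi_1+\varphi_2,\qquad\bar L=\frac1{\cos\varphi_1\cos\varphi_2}.$$

This is the threshold $\bar L$ of Takada et al. The characteristic equation is

$$[(1+T_1s)(1+T_2s)e^{s\tau}]^N=-L^N.$$

Its roots lie in the open left half plane for $L<\bar L$. For $L=\bar L$ the only exceptions are the simple roots $\pm\mathrm i\bar\omega$. For $L>\bar L$ the equilibrium is unstable.

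**Assumption 2.** Either $N\ge5$, or $\tau>0$ and $\bar\varphi\le\pi/6$.

Since $\varphi_j\le t_j$, we have $\bar\varphi(1+\tilde\tau/2)\le\pi/N$. Hence Assumption 2 holds for $N=3$, $\tilde\tau\ge2$ and for $N=1$, $\tilde\tau\ge10$. It always gives $\bar\varphi\le\pi/5$, so that

$$\bar L\cos\bar\varphi=1-t_1t_2,\quad\bar L\sin\bar\varphi=t_1+t_2,\quad\cos\bar\varphi>\tfrac45,\quad\bar L<\tfrac54.\tag{2}$$

### 2.3 Omega-limit sets and periodic orbits

Every solution eventually lies in a fixed compact subset of the positive orthant, where $f'<0$. Thus the theory of monotone cyclic feedback systems applies. By the *stage curves* of a solution we mean the planar curves $(p_{i-1}(t-\tau),r_i(t))$ and $(r_i(t),p_i(t))$.

**Proposition 1.** (Mallet-Paret and Sell, 1996, Theorem 2.1 and Sections 5 and 7; Mallet-Paret and Smith, 1990, for $\tau=0$.) *Under Assumption 1, the following hold.*

*(i) Each omega-limit set is a nonconstant periodic orbit or contains the equilibrium.*

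*(ii) Each stage curve of a nonconstant periodic solution is a simple closed curve, traversed once per minimal period.*

*(iii) If $\tau>0$, corresponding stage curves of distinct periodic orbits are disjoint. Moreover, the derivative of each component of a nonconstant periodic solution has exactly two zeros per minimal period, and changes sign at both.*

The following symmetry is needed only for $N=3$, and is proved in Appendix A.

**Lemma 1.** *Suppose Assumption 1 holds and $\tau>0$. A nonconstant periodic solution of minimal period $P$ satisfies $p_{i-1}(t)=p_i(t-\ell P/N)$ for all $i$, with some $\ell\in\{0,\dots,N-1\}$.*

As in Takada et al., *oscillations* means nonconstant periodic orbits or homoclinic orbits.

## 3 Logarithmic Rates along a Periodic Solution

Write $X(p)=1+\epsilon(p-p^*)$. We first choose $\epsilon$ so that the gain of $f$, measured relative to $X$, is largest at the equilibrium.

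**Lemma 2.** *Under Assumption 1, there is $\epsilon\in\mathbb R$ such that $X(f(p))>0$ for all $p>0$, and*

$$m(p):=\frac{|f'(p)|X(p)}{X(f(p))}\le L\qquad\text{whenever }X(p)>0,$$

*with equality only at $p^*$.*

**Proof.** Up to a constant factor, $|f'|^{-1/(\nu+1)}$ is the $\ell^{(\nu+1)/2}$ norm of the pair $(p^{(1-\nu)/(1+\nu)},p)$ of positive convex functions. It is therefore convex, and it is not constant on any interval. Since $L<\nu$, the function $\psi=(L/|f'|)^{1/(L+1)}$ is strictly convex, with $\psi(p^*)=1$.

Take $\epsilon=\psi'(p^*)$ and $H=X\circ f-X\psi^{-L-1}$. Then $H(p^*)=0$ and

$$H'=(L+1)\psi^{-L-2}(X\psi'-\epsilon\psi),\qquad(X\psi'-\epsilon\psi)'=X\psi''.$$

On the interval where $X>0$, the function $X\psi'-\epsilon\psi$ is strictly increasing and vanishes at $p^*$. Hence $H>0$ there except at $p^*$, which gives both assertions on that interval. Outside it $\epsilon(p-p^*)<0$, so $X(f(p))>1$ because $f$ decreases. □

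For a periodic family $y=(y_1,\dots,y_N)$, let $\langle y\rangle$ be the average over time and over the gene index. Products and functions of families are taken componentwise, and

$$\langle x,y\rangle=\langle xy\rangle,\qquad\|y\|^2=\langle y^2\rangle,\qquad (y^s)_i(t)=y_{i-1}(t-s).$$

The shift $y\mapsto y^s$ preserves averages. Gene indices are now mostly suppressed, and the subscript $j=1,2$ refers to the lifetimes.

Given a nonconstant periodic solution, put $\eta_j=p+T_j\dot p$. Then

$$T_{3-j}\dot\eta_j=f(p^\tau)-\eta_j,\qquad T_j\dot p=\eta_j-p.$$

So $(\eta_j,p)$ solves (1), possibly with the lifetimes exchanged, and Proposition 1 applies to it. For any $\epsilon$ that makes the denominators positive, define

$$v=\frac{\dot p}{X(p)},\qquad y_j=\frac{\dot\eta_j}{X(\eta_j)},\qquad u=\frac{\frac{d}{dt}f(p^\tau)}{X(f(p^\tau))},\qquad\mathcal D_jy=\frac{T_j\dot y}{1+\epsilon T_jy}.$$

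We have $X(\eta_j)=X(p)(1+\epsilon T_jv)$ and $X(f(p^\tau))=X(\eta_j)(1+\epsilon T_{3-j}y_j)$. Differentiation gives

$$y_j=v+\mathcal D_jv,\qquad u=y_j+\mathcal D_{3-j}y_j.\tag{3}$$

Both sums are orthogonal, because $y\,\mathcal D_jy$ is the time derivative of a function of $y$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $L\le\bar L$. For each nonconstant periodic solution there is $\epsilon\ne0$ such that the denominators above are positive and*

*(i) $\epsilon T_1v$ and $\epsilon T_2y_1$ take values in $(-1,5/4)$;*

*(ii) $\|u\|<\bar L\|v\|$;*

*(iii) $\|y_j\|^2+\bar L\langle y_j,v^\tau\rangle<0$ for $j=1,2$.*

**Proof.** First take $\epsilon$ from Lemma 2. The functions $X(\eta_j)$ and $X(p)$ are weighted averages of past values of $X(f(p^\tau))$, so they are positive. The identity $u=-m(p^\tau)v^\tau$ gives (ii).

Positivity also gives the lower bounds in (i). Evaluating (3) at maxima, and using $\epsilon v>-1/T_1$, we get

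$$\max\epsilon v\le\max\epsilon y_1\le\max\epsilon u<L/T_1.$$

The upper bounds follow from (2).

By (3), $\|y_j\|^2=\langle u,y_j\rangle$. The left side of (iii) therefore equals $\langle(\bar L-m(p^\tau))v^\tau,y_j\rangle$. The contribution of each gene is a positive multiple of

$$\oint G(x,y)\,dx,\qquad G(x,y)=\frac{\bar L-m(x)}{X(x)}\cdot\frac{f(x)-y}{X(y)},$$

taken along the simple closed curve $(x,y)=(p^\tau,\eta_j)$. On this curve $\oint(f(x)-y)\,dy=T_{3-j}\int\dot y^2dt>0$. As $f'<0$, Green's theorem shows that the curve runs clockwise. Hence

$$\oint G\,dx=\iint\partial_yG=-\iint\frac{(\bar L-m(x))X(f(x))}{X(x)X(y)^2}\,dx\,dy<0.$$

Finally, if Lemma 2 gives $\epsilon=0$, replace it by a small nonzero number and keep the same solution. Positivity, (i) and the strict inequalities (ii) and (iii) persist by continuity. □

## 4 Phase Lag Produced by the Delay

### 4.1 Three inequalities

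In this section $a$ is a $C^1$ periodic family with values in $(-1,5/4)$. For a shift $s$ we write

$$b=a^s,\qquad z=\log(1+a),\qquad\Delta_h=(a+b-h)_+,\qquad\Gamma(a,b)=ab-\tfrac12\Delta_{4/5}^2.$$

The correlation $\langle a,a^s\rangle$ changes at the rate $\langle\dot a,b\rangle$, whereas (3) controls $\dot z$ and not $\dot a$. The next lemma bridges this difference without loss in the constant. Its proof is in Appendix B.

**Lemma 4.** *Let $c\in[4/5,1]$, $h\in\{4/5,1\}$, $\lambda\in[0,1]$ and $\xi=b+ca$. Then*

$$\Big|\Big\langle\frac{\dot a}{1+\lambda a},\,b-\Delta_h\Big\rangle\Big|\le\|\dot z\|\Big[(1-\lambda)\sqrt{\|\xi\|^2-c\|\Delta_h\|^2}+\lambda\|\xi\|\Big].$$

**Lemma 5.** *Let $(x_n)$ be a sequence in $[-1,5/4]$ with period $M\ge3$, and let $c\ge4/5$. Suppose either*

*(i) $M$ is odd and $c\ge\cos(\pi/M)$; or*

*(ii) $c\ge\cos(\pi/6)$ and no six consecutive terms strictly alternate in sign.*

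*Then $\sum_{n=1}^M[\Gamma(x_n,x_{n+1})+cx_n^2]\ge0$.*

**Proof.** First, $\sum(x_nx_{n+1}+cx_n^2)\ge0$. In case (i) this follows from the eigenvalues $\cos(2\pi n/M)$ of the circulant form. In case (ii), deleting the nonnegative products leaves paths with at most five vertices. On each of these, $|\sum x_nx_{n+1}|\le\cos(\pi/6)\sum x_n^2$.

Now minimize the sum in the statement over all $M$-periodic sequences in $[-1,5/4]$ whose terms are zero or have the sign of the corresponding given term. This set is compact, and its members inherit the hypothesis. Suppose two adjacent terms of a minimizer have sum greater than $4/5$, and let $x_n>2/5$ be the larger. The partial derivative with respect to $x_n$ is

$$\sum_\pm\min\big(x_{n\pm1},\tfrac45-x_n\big)+2cx_n\ge\big(\tfrac45-x_n\big)-1+\tfrac85x_n>0.$$

Decreasing $x_n$ lowers the sum, a contradiction. Hence $\Gamma(x_n,x_{n+1})=x_nx_{n+1}$ at the minimizer, and the first paragraph applies. □

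**Lemma 6.** *If each $a_i$ has period $2\pi/\omega$ and mean zero, then $\|\dot z\|\ge\omega\|a\|$.*

Lemma 6 is a known bound for the Schwarzian energy of circle diffeomorphisms (see Balog et al., 1998). A short proof is included in Appendix C.

### 4.2 A correlation bound

Call a $P$-periodic family $a$ a *simple wave* if each $a_i$ has mean zero and exactly two zeros per period, and $a_{i-1}(t)=a_i(t-\ell P/N)$ for all $i$, with some $\ell\in\{0,\dots,N-1\}$. When $\tau>0$, Proposition 1(iii) and Lemma 1 show that $v$ and $y_1$ are simple waves. Their means vanish because they are derivatives of periodic functions.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $a\not\equiv0$, and $\|\dot z\|\le\bar\omega\|a\|$. If $N\le3$, suppose also that $a$ is a simple wave. Then, for $b=a^\tau$,*

$$\langle a,b\rangle+\cos\bar\varphi\,\|a\|^2\ge\tfrac12\|\Delta_{4/5}\|^2.\tag{4}$$

**Proof.** For $0\le s\le\tau$ put

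$$\theta(s)=\frac\pi N-\bar\omega s,\qquad A=\|a\|^2,\qquad E(s)=\langle\Gamma(a,a^s)\rangle+A\cos\theta(s).$$

Since $\theta(\tau)=\bar\varphi$, the claim is $E(\tau)\ge0$. The time derivative of $\Gamma(a,a^s)$ has mean zero, so

$$E'(s)=\langle\dot a,b-\Delta_{4/5}\rangle+\bar\omega A\sin\theta.$$

When $\theta\le\pi/5$, apply Lemma 4 with $c=\cos\theta$, $h=4/5$ and $\lambda=0$. Here $\|\xi\|^2-c\|\Delta_{4/5}\|^2=A\sin^2\theta+2cE$. Therefore

$$E'\ge\bar\omega\Big(A\sin\theta-\sqrt{A^2\sin^2\theta+2cAE}\Big)\ge-\bar\omega E\cot\theta.$$

Thus $E/\sin\theta$ is nondecreasing on this range. It suffices to find $s_0\in[0,\tau]$ with $\theta(s_0)\le\pi/5$ and $E(s_0)\ge0$.

For $N\ge5$, take $s_0=0$ and apply Lemma 5(i) to $(a_i(t))_i$ at each time.

For $N\le3$, let $\omega=2\pi/P$. Lemma 6 gives $\omega\le\bar\omega$, and hence $\omega\tau<\pi/N$. Each component of $a^s$ is that of $a$ delayed by the phase $\chi(s)=2\pi\ell/N+\omega s$. There are two cases.

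*Case $|\chi(\tau)-\pi|<\pi/5$.* Then $\ell=(N-1)/2$, so $\chi(s)=\pi-\pi/N+\omega s$. Choose $s_0\in(0,\tau)$ with $\chi(s_0)=4\pi/5$. We have $\theta(s_0)\le\pi/N-\omega s_0=\pi/5$. Samples of $a_i$ at phase steps $4\pi/5$ form a sequence of period five. Lemma 5(i), averaged over the initial phase, gives $E(s_0)\ge0$.

*Case $|\chi(\tau)-\pi|\ge\pi/5$.* Take $s_0=\tau$. We show that $\langle\Gamma(a,b)\rangle+A\cos\bar\varphi\ge0$ for every phase shift $\chi$ in this range. By continuity and the symmetry of $\Gamma$, we may assume that $\chi\in(0,4\pi/5)$ is a rational multiple of $2\pi$.

Suppose six samples at phase steps $\chi$ strictly alternate in sign. Then so do the samples at the increasing relative phases

$$0,\ \chi,\ 2\chi,\ 3\chi\quad(\chi\le2\pi/3),\qquad\text{or}\qquad0,\ \chi,\ 4\chi-2\pi,\ 5\chi-2\pi\quad(\chi>2\pi/3).$$

These phases lie in $[0,2\pi]$, which is impossible with only two zeros per period. Since $\bar\varphi\le\pi/6$, Lemma 5(ii) applies, and averaging gives $E(\tau)\ge0$. □

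## 5 Necessary and Sufficient Condition for Oscillations

### 5.1 Conditions in terms of the gain

**Theorem 1.** *Let system (1) satisfy Assumptions 1 and 2. If $L\le\bar L$, it has no nonconstant periodic solution.*

**Proof.** Suppose there is one, and take $\epsilon$ from Lemma 3.

*Case 1: $\|\mathcal D_1v\|>t_1\|v\|$.* By (3), $\|v\|<\|y_1\|\cos\varphi_1$. Lemma 3(ii) then gives $\|u\|<\|y_1\|/\cos\varphi_2$, that is, $\|\mathcal D_2y_1\|<t_2\|y_1\|$. Hence Proposition 2 applies to $a=\epsilon T_2y_1$, for which $\dot z=\epsilon\mathcal D_2y_1$. In terms of angles for $\langle\cdot,\cdot\rangle$, it yields

$$\angle(y_1,-y_1^\tau)\ge\bar\varphi.\tag{5}$$

Let $\beta=\angle(y_1,v)$ and $\beta'=\angle(y_1,-v^\tau)$. By (3) and Lemma 3(iii),

$$\cos\beta=\frac{\|v\|}{\|y_1\|}<\cos\varphi_1,\qquad\cos\beta\cos\beta'>\frac1{\bar L}=\cos\varphi_1\cos\varphi_2.$$

So both angles are acute, and $\beta>\varphi_1\ge\varphi_2>\beta'$. Consequently

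$$\cos(\beta+\beta')=2\cos\beta\cos\beta'-\cos(\beta-\beta')>2\cos\varphi_1\cos\varphi_2-\cos(\varphi_1-\varphi_2)=\cos\bar\varphi.$$

The triangle inequality for angles now gives $\angle(y_1,-y_1^\tau)\le\beta'+\beta<\bar\varphi$, contradicting (5).

*Case 2: $\|\mathcal D_1v\|\le t_1\|v\|$.* Put

$$a=\epsilon T_1v,\quad b=a^\tau,\quad\lambda=\frac{T_2}{T_1},\quad q=\epsilon T_1\mathcal D_2v=\frac{T_2\dot a}{1+\lambda a},\quad A=\|a\|^2.$$

Then $\|\dot z\|\le\bar\omega\|a\|$ and $\langle q,a\rangle=0$. Lemma 3(iii) with $j=2$ reads

$$J:=A+\|q\|^2+\bar L\langle a,b\rangle+\bar L\langle q,b\rangle<0.\tag{6}$$

We show that $J\ge0$. Let $c=\cos\bar\varphi$, $\xi=b+ca$, $\Delta=\Delta_1$ and $E_0=\langle a,b\rangle+cA$. Then $\|\xi\|^2=A\sin^2\bar\varphi+2cE_0$. Lemma 4 with $h=1$ gives

$$|\langle q,b-\Delta\rangle|\le t_2\sqrt A\,\|\xi\|\le t_2(A\sin\bar\varphi+E_0\cot\bar\varphi).\tag{7}$$

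By (2), we may split $\bar L=L_1+L_2$ with $L_1=2t_2/\sin\bar\varphi$ and $L_2=(t_1-t_2)/\sin\bar\varphi\ge0$. Write

$$\bar L\langle q,b\rangle=\langle q,L_1\xi+L_2\Delta\rangle+L_2\langle q,b-\Delta\rangle.$$

Completing the square in $q$ and using (2) and (7), we obtain

$$
\begin{aligned}
J&\ge t_1t_2A+\bar LE_0-\tfrac14\|L_1\xi+L_2\Delta\|^2-L_2t_2(A\sin\bar\varphi+E_0\cot\bar\varphi)\\
&=\bar L\big(1-\tfrac12cL_1\big)E_0-\tfrac12L_1L_2\langle\xi,\Delta\rangle-\tfrac14L_2^2\|\Delta\|^2.
\end{aligned}
$$

The terms in $A$ cancel because $t_1t_2-t_2^2-(t_1-t_2)t_2=0$.

Let $\vartheta=L_1/\bar L\in(0,1]$, so that $cL_1\le\vartheta$ by (2). Proposition 2 gives $E_0\ge\frac12\|\Delta_{4/5}\|^2$. Where $\Delta>0$, we have $\Delta_{4/5}=\Delta+\frac15$ and $a>-\frac14$, and hence

$$\xi=1+\Delta-(1-c)a\le\tfrac{21}{20}+\Delta.$$

Since $\bar L<5/4$, it follows that

$$\frac J{\bar L}\ge\Big\langle\mathbf 1_{\Delta>0}\Big[\frac{2-\vartheta}4\Big(\Delta+\frac15\Big)^2-\frac{21}{32}\vartheta(1-\vartheta)\Delta-\frac5{16}(1-\vartheta^2)\Delta^2\Big]\Big\rangle.$$

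In the bracket, the coefficient of $\Delta^2$ is $(3-4\vartheta+5\vartheta^2)/16>1/8$. That of $\Delta$ is at least $1/10-21/128>-1/15$, and the constant is at least $1/100$. The polynomial $\Delta^2/8-\Delta/15+1/100$ has negative discriminant. Thus $J\ge0$, contradicting (6). □

**Theorem 2.** *Let system (1) satisfy Assumptions 1 and 2. Its equilibrium is globally asymptotically stable if and only if $L\le\bar L$.*

**Proof.** For $L>\bar L$ the equilibrium is unstable. For $L\le\bar L$, Theorem 1 and Proposition 1(i) show that it belongs to every omega-limit set. It is therefore enough to prove local asymptotic stability. For $L<\bar L$ this follows by linearization.

For $L=\bar L$, replace $f$ by $f_\mu=p^*+\mu(f-p^*)$. For $0<\mu\le1$ this is again of the form in (1), with gain $\mu\bar L$. Neither $\bar L$ nor Assumption 2 involves $f$, so Theorem 1 applies to all these systems.

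Near $\mu=1$ there is a two-dimensional parameter-dependent center manifold (Diekmann et al., 1995, Chapters IX and X). The eigenvalues on it are close to $\pm\mathrm i\bar\omega$. Hence the return map $\Pi_\mu(\varrho)$ of a ray issuing from the equilibrium is defined and continuous on some set $0<\varrho\le\varrho_0$, $\mu_0\le\mu\le1$.

By Theorem 1, $\Pi_\mu(\varrho)-\varrho$ has no zero on this connected set. It is negative for $\mu<1$ and small $\varrho$, so it is negative throughout. Thus at $\mu=1$ the equilibrium is asymptotically stable on the center manifold. By the reduction principle it is asymptotically stable for (1). □

### 5.2 Conditions in terms of biochemical parameters

**Corollary 1.** *Let system (1) satisfy Assumption 1 with $\alpha_0=0$. Suppose that $N\ge5$, or $N=3$ and $\tilde\tau\ge2$, or $N=1$ and $\tilde\tau\ge10$. Then the system has oscillations if and only if*

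$$\nu>\bar L\quad\text{and}\quad R^2>\bar R^2:=\Big(\frac{\bar L}{\nu-\bar L}\Big)^{1/\nu}\frac{\nu}{\nu-\bar L}.\tag{8}$$

*If (8) fails, every solution converges to the equilibrium.*

**Proof.** We have $L=\nu p^{*\nu}/(1+p^{*\nu})$ and $R^2=p^*(1+p^{*\nu})$. Both increase with $p^*$, so (8) is equivalent to $L>\bar L$. Sufficiency is Theorem 3 of Takada et al. (2012). Necessity and convergence follow from Theorem 2. □

## 6 Example and Biological Insight

For odd $N\ge5$ and $L>1$, let $\omega_L>0$ solve $(1+T_r^2\omega_L^2)(1+T_p^2\omega_L^2)=L^2$. Theorem 2 says that the equilibrium is globally asymptotically stable exactly when

$$\tau\le\frac{\pi/N-\arctan T_r\omega_L-\arctan T_p\omega_L}{\omega_L}.\tag{9}$$

The seven-gene example of Takada et al. has $T_r=1/1.2$, $T_p=1/4.8$, $R=1.2$ and $\nu=2.6$, so that $L\approx1.048$. They found local stability at $\tilde\tau=0$ and pointed out that their theory could not exclude oscillations there. The delay-independent criteria do not apply either, since $L>1$. Here $\omega_L\approx0.363$, and the bound in (9) is approximately $0.219$, or $\tilde\tau\approx0.42$. Every solution converges up to this delay, and oscillations exist beyond it.

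Thus, in the networks covered by Theorem 2, no perturbation of the initial state can start a sustained rhythm while the equilibrium is stable.

## 7 Conclusion

For odd rings of at least five identical repressors, the oscillation condition of Takada et al. is exact for every choice of delays, and its failure implies global asymptotic stability. The same holds for three genes when $\tilde\tau\ge2$, and for one gene when $\tilde\tau\ge10$. Our argument does not cover $N=1,3$ outside Assumption 2, which includes the Hes7 parameters studied by Takada et al., because Lemma 4 is proved only for $c\ge4/5$. Rings of nonidentical genes are not treated.

## A Proof of Lemma 1

Let $I_i$ be the range of $p_i$. Each variable is a weighted average of past values of its input, so $I_i\subset\operatorname{range}(r_i)\subset f(I_{i-1})$. Hence $I_i\subset f^N(I_i)$. The iterate $f^N$ is decreasing and fixes $p^*$, so $p^*$ is interior to the range of every variable.

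Each stage has the form $T\dot y=g(x)-y$, where $g$ is $f$ or the identity. By Proposition 1(iii), its curve crosses the line $y=p^*$ exactly twice, with opposite signs of $g(x)-p^*$. The crossings lie on opposite sides of $x=p^*$, so the curve encloses $(p^*,p^*)$.

Shifting the gene indices by one gives a second periodic orbit. Suppose it differs from the first. Then corresponding stage curves are disjoint and enclose a common point, so they are nested. The inner curve has strictly smaller ranges in both coordinates. Consecutive stages share a variable, so one orbit has a strictly smaller range in every variable. This is impossible, since the two lists of ranges are permutations of each other.

The orbits therefore coincide, and $p_{i-1}(t)=p_i(t-t_0)$ for all $i$ and some $t_0$. Iterating $N$ times gives $Nt_0\in P\mathbb Z$. □

## B Proof of Lemma 4

We use a calibration, that is, a one-form of controlled size whose exterior derivative dominates the area element. On the square $(a,b)\in(-1,5/4)^2$, put

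$$e=\frac{a+b}2,\quad d=\frac{b-a}2,\quad\rho=1+e,\quad k=1+c,\quad l=1-c,\quad\sigma=\frac{2d}k,\quad\gamma=\frac52-\rho.$$

Then $(1+a)(1+b)=\rho^2-d^2$ and $|d|<\min(\rho,9/4-\rho)$. For $\rho\le\rho_h:=1+h/2$, define real functions $S,D$ by

$$S+\mathrm iD=(ke+\mathrm ild)(C_1+\mathrm iC_2),\qquad C_1=1-\frac{\gamma\sigma^2}2,\quad C_2=\sigma-\frac{\sigma^3}7.$$

For $\rho>\rho_h$, set $(S,D)(\rho,d)=(S,D)(\rho_h,\rho_hd/\rho)$. The one-form

$$\alpha=\frac{S+D}{2(1+a)}\,da-\frac{S-D}{2(1+b)}\,db$$

is locally Lipschitz. Its exterior derivative is

$$-\frac{K}{2(\rho^2-d^2)}\,da\wedge db,\qquad K=(\rho\partial_\rho+d\,\partial_d)S+(d\,\partial_\rho+\rho\partial_d)D.$$

**Step 1: size of $\alpha$.** We claim that

$$S^2+D^2\le k^2e^2+l^2d^2-c\Delta_h^2.\tag{10}$$

Let $\rho\le\rho_h$. Then $\gamma\ge1$ and $|\sigma|\le\frac{10}9\min(\rho,\frac98)\le\frac54$. Since $(\frac72-\rho)\rho^2$ increases on $[0,\frac98]$, we get $(1+\gamma)\sigma^2\le\frac{19}8\cdot\frac{25}{16}<4$. Hence $|C_1|\le1-\sigma^2/2$, and

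$$C_1^2+C_2^2\le1-\sigma^4\Big(\frac1{28}-\frac{\sigma^2}{49}\Big)\le1.$$

This proves (10) for $\rho\le\rho_h$. For $\rho>\rho_h$ it gives $S^2+D^2\le k^2h^2/4+l^2d^2$. Then (10) follows from $2e=h+\Delta_h$ and $k^2\ge4c$.

**Step 2: $K\ge2(\rho^2-d^2)$ for $\rho<\rho_h$.** Differentiation gives

$$K=2\rho C_1+2cd\,C_2+(ke\rho+ld^2)\frac{\sigma^2}2-(2\rho-k)\gamma\sigma^2+\Big(2e\rho-\frac{lk}2\sigma^2\Big)\Big(1-\frac37\sigma^2\Big).$$

Substituting $d=k\sigma/2$, we find $K-2(\rho^2-d^2)=\sigma^2(B_0+B_1\sigma^2)$, where

$$B_0=2ck-\gamma(3\rho-k)+\Big(\frac k2-\frac67\Big)e\rho,\qquad B_1=\frac{lk^2}8+\frac{3lk}{14}-\frac{ck}7.$$

The function $\gamma(3\rho-k)$ increases for $\rho\le3/2$, so it is at most $9/2-k$. Also $0\le k/2-6/7\le1/7$, $e\rho\ge-1/4$ and $k/8\ge3/14$. Thus

$$B_0\ge k(1+2c)-\frac{127}{28},\qquad B_1\ge-\frac k7(4c-3).$$

Since $\sigma^2<7/4$,

$$B_0+B_1\sigma^2\ge k\Big(c+\frac74\Big)-\frac{127}{28}\ge\frac{459}{100}-\frac{127}{28}>0.$$

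**Step 3: $K\ge0$ for $\rho>\rho_h$.** Here $S$ and $D$ are homogeneous of degree zero. So $K=\rho_h(1-d^2/\rho^2)\,\partial_dD$, with the derivative evaluated at $(\rho_h,\rho_hd/\rho)$. At that point $|\sigma|<1$ and $\gamma\le11/10$, and

$$\partial_dD=l\Big(1-\frac32\gamma\sigma^2\Big)+h\Big(1-\frac37\sigma^2\Big)\ge-\frac{13}{100}+\frac{16}{35}>0.$$

**Step 4: closed curves.** Let $G=(b-\Delta_h)/(1+\lambda a)$. By convexity of the reciprocal, almost everywhere

$$0\le\partial_bG=\frac{\mathbf 1_{a+b<h}}{1+\lambda a}\le(1-\lambda)\mathbf 1_{a+b<h}+\frac\lambda{1+a}.$$

For a simple closed polygon, Green's theorem and Steps 2 and 3 yield

$$\Big|\oint G\,da\Big|\le(1-\lambda)\Big|\oint\alpha\Big|+\lambda\Big|\oint\frac{\xi\,da}{1+a}\Big|.$$

In particular,

$$\Big|\oint G\,da\Big|\le\int\big[(1-\lambda)|\alpha(\dot a,\dot b)|+\lambda|\xi\dot z|\big]\,dt.\tag{11}$$

Any closed polygon splits into simple closed polygons and segments traversed back and forth. The right side of (11) is additive under this splitting, so (11) holds for all closed polygons. Approximation by inscribed polygons extends it to closed $C^1$ curves.

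Apply (11) to each curve $(a_i,b_i)$ and average. We have

$$|\alpha(\dot a,\dot b)|\le(S^2+D^2)^{1/2}\Big(\frac{\dot z^2+(\dot z^s)^2}2\Big)^{1/2},\qquad\|\dot z^s\|=\|\dot z\|.$$

Also $\langle k^2e^2+l^2d^2\rangle=\|\xi\|^2$, because $\|a\|=\|b\|$. The lemma follows from (10) and the Cauchy–Schwarz inequality. □

## C Proof of Lemma 6

The argument uses a Hardy-space estimate of the kind found in Badreddine (2024). It suffices to treat one component with $\omega=1$. Hats denote Fourier coefficients. Put

$$Z=\tfrac12\hat z_0+\sum_{n\ge1}\hat z_ne^{\mathrm int},\qquad F=e^Z.$$

Then $F$ has only nonnegative frequencies and $|F|^2=1+a$, so $\sum|\hat F_n|^2=1$. For $n\ge1$ we have $\hat a_n=\sum_{m\ge0}\hat F_{m+n}\overline{\hat F_m}$, and hence $|\hat a_n|^2\le\sum_{m\ge n}|\hat F_m|^2$. Summing over $n$ gives

$$\tfrac12\|a\|^2\le\sum_mm|\hat F_m|^2=\langle-\mathrm i\dot Z(1+a)\rangle=\sum_{n\ge1}n\hat z_n\overline{\hat a_n}\le\tfrac12\|\dot z\|\,\|a\|.\qquad\square$$
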